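# Sharp bounds on the dimension dependence of (physics-informed) DeepONets for nonlinear parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single solution of a semilinear heat equation in $d$ space dimensions can be approximated to accuracy $\varepsilon$ by a neural network of size polynomial in $d$ and $1/\varepsilon$, provided its initial value can. We determine the corresponding cost for the solution operator. Take any polynomial nonlinearity of degree at least two whose flow preserves $[-1,1]$, such as that of the Allen–Cahn equation, and let $d\ge\ln^3(1/\varepsilon)$. Then the minimal size of a DeepONet is $d^{\Theta(\ln^2(1/\varepsilon))}$, whereas the minimal number of sensors is $d^{\Theta(\ln(1/\varepsilon))}$. The upper bounds require no smoothness of the initial data, and the lower bounds hold for every fixed smoothness. Physics-informed DeepONets on analytic data obey the same size estimate. For the number of trunk functions we obtain matching exponents for all $d$ and all small $\varepsilon$.

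## 1 Introduction

High-dimensional PDEs are among the problems for which neural networks provably outperform grids. For semilinear heat equations, networks of polynomial size approximate individual solutions [6]. Many applications need the map from initial data to solution instead. DeepONets [4] and their physics-informed versions [5] learn this map. They read the input at finitely many *sensors* and return a linear combination of finitely many *trunk functions*.

De Ryck and Mishra [1] developed a framework that converts approximations of individual solutions into physics-informed neural networks (PINNs) and DeepONets. For nonlinear parabolic PDEs, the two conversions behave differently. Their PINNs have size polynomial in $d$ [1, Theorem 4.4]. Their DeepONets have size $\varepsilon^{-O(1+d/r)}$ for $C^r$ data, with an unspecified factor depending on $d$ [1, Theorem 4.5]. The rate is thus independent of the dimension only if the smoothness grows with it, and the construction uses a grid of at least $3^d$ points.

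This leads to the question of the present paper: *what is the true price, in terms of the spatial dimension, of passing from one solution to the solution operator?*

The answer is neither polynomial nor exponential. Write $L=\ln(1/\varepsilon)$. In high dimension, size $d^{\Theta(L^2)}$ is necessary and sufficient (Theorem 3.3). The same holds for physics-informed DeepONets on analytic data (Theorem 3.5). The bottleneck is the output, since $d^{\Theta(L)}$ sensors are necessary and sufficient (Theorem 3.4). The square in the exponent is caused by the nonlinearity: it is absent for the heat equation and present for every admissible polynomial of degree at least two.

Section 4 draws consequences for the Allen–Cahn equation and for dimension-independent rates. Complete proofs are given in the supplementary material (**SM**).

## 2 Preliminaries

### 2.1 Setting

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure, as in [1, Setting 4.3], and $\|\cdot\|$ is its $L^2$-norm. Fix $T>0$ and a real polynomial $F$ of degree $q$ with $F(1)\le0\le F(-1)$. For continuous $v:\mathbb T^d\to[-1,1]$, let $\mathcal G_tv=u(t,\cdot)$, where
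$$\partial_tu=\Delta u+F(u),\qquad u(0,\cdot)=v.$$
By the maximum principle, $u$ is global and takes values in $[-1,1]$. We put $\mathcal G=\mathcal G_T$.

We fix a zero $b\in[-1,1]$ of $F$. We let $\tilde F$ agree with $F$ on $[-1,1]$ and extend it continuously by constants. Its Lipschitz constant is $\gamma$.

Let $|\nabla^jf|^2=\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}f|^2$ and
$$[f]_\rho=\sum_{j\ge0}\frac{\rho^j}{j!}\sup_x|\nabla^jf(x)|,\qquad [f]_0=\|f\|_\infty .$$
For $r\in\mathbb N_0\cup\{\infty\}$, our input classes are
$$\mathcal X^r_d=\{v\in C^r(\mathbb T^d):\|D^\alpha v\|_\infty\le1\text{ for all }|\alpha|\le r\},\qquad \mathcal A_d=\{v\in\mathcal X^0_d:[v]_1\le2\}.$$

The positive constants $c,C,L_0$ may change from line to line. They may depend on $F$, $T$ and $r$, but never on $d$, $\varepsilon$ or the input distribution. Our bounds are expressed through
$$H_d(K)=\begin{cases}K\ln(ed/K),&0<K\le d,\\ d\ln(eK/d),&K\ge d.\end{cases}$$
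This function is increasing, and $H_d(AK)\le AH_d(K)$ for $A\ge1$.

### 2.2 Approximating the operator with neural networks

**DeepONets.** A DeepONet with $m$ sensors $x^1,\dots,x^m$ and $p$ trunk functions has the form
$$\mathcal G_\theta(v)=\sum_{j=1}^p\beta_j\big(v(x^1),\dots,v(x^m)\big)\,\tau_j .$$
The branch net $\beta$ and the trunk net $\tau$ are tanh networks. To make it periodic, the trunk net receives $(\cos x_i,\sin x_i)_{i\le d}$ as input. The size is the total number of weights and biases.

For a Borel probability measure $\mu$ on $\mathcal X\subset C(\mathbb T^d)$, the error is $(\int\|\mathcal Gv-\mathcal G_\theta v\|^2d\mu)^{1/2}$. Let $p(\varepsilon,\mathcal X)$ be the least number such that every $\mu$ on $\mathcal X$ admits a DeepONet of error at most $\varepsilon$ with at most that many trunk functions. Define $m(\varepsilon,\mathcal X)$ and $\operatorname{size}(\varepsilon,\mathcal X)$ likewise.

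**Physics-informed DeepONets.** Here the trunk net also receives $t$, and the error is replaced by the loss $\mathcal J$, where
$$\mathcal J^2=\int\Big(\|\mathcal G_\theta v(0)-v\|^2+\int_0^T\|(\partial_t-\Delta)\mathcal G_\theta v-\tilde F(\mathcal G_\theta v)\|^2dt\Big)d\mu(v).$$
Truncating the nonlinearity, as is also done in [1, SM C.4], does not change the solutions. The resulting quantities are $p^{\rm PI}$ and $\operatorname{size}^{\rm PI}$.

## 3 General results

### 3.1 Estimates for the solutions

The upper bounds rest on an analyticity estimate with dimension-free constants.

**Proposition 3.1.** *There are $\rho,C>0$, independent of $d$, such that $[\mathcal G_tv]_\rho\le C$ if $v\in\mathcal X^0_d$ and $t\ge T$, and also if $v\in\mathcal A_d$ and $t\ge0$.*

The proof is in **SM** B.1. It follows that the frequencies with $|k|^2>CL^2$ can be discarded, which leaves $e^{O(H_d(L^2))}$ modes.

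The main difficulty is to show that no much smaller space works. For a small constant $\eta>0$, fixed in **SM** B.2, let $\mu_d$ be the law of
$$v(x)=(1-z)b+z\cos\Big(\vartheta+\frac1{\sqrt d}\sum_{j=1}^d\cos(x_j+y_j)\Big),\tag{3.1}$$
where $z\in[0,\eta]$, $\vartheta\in\mathbb T$ and $y\in\mathbb T^d$ are independent and uniform.

**Proposition 3.2.** *Let $q\ge2$ and $I=[t_1,t_2]$ with $0<t_1<t_2\le T+1$. There are $c,C>0$, depending also on $I$, with the following property. For every integer $M\in[C,cd]$ there is an interval $I'\subset I$ of length at least $e^{-CM}$ such that*
$$\int\operatorname{dist}(\mathcal G_tv,V)^2\,d\mu_d(v)\ge e^{-CM}$$
*for all $t\in I'$ and all subspaces $V\subset L^2(\mathbb T^d)$ with $\dim V\le e^{cH_d(M^2)}$.*

*Outline of proof.* We expand the solution in powers of the amplitude of $e^{iZ}$, where $Z=d^{-1/2}\sum_j\cos x_j$. The $n$-th coefficient is spread over at least $e^{cH_d(n^2)}$ frequencies (Lemma B.4). It might still be tiny, because the monomials of $F$ can cancel each other. We show that this cannot happen for all $n\in(M,qM]$ (Lemma B.3). Otherwise the truncated series would almost solve the PDE at large complex amplitudes, where nothing can balance the leading term of $F$. The details are in **SM** B.2 and B.3.

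### 3.2 Estimates for operator learning

**Theorem 3.3.** *Let $q\ge2$ and $r\in\mathbb N_0$. For all $d\ge1$ and $L=\ln(1/\varepsilon)\ge L_0$,*
$$cH_d(L^2)\le\ln p(\varepsilon,\mathcal X^r_d)\le CH_d(L^2),$$
$$cH_d(L^2)\le\ln\operatorname{size}(\varepsilon,\mathcal X_d^r)\le C\big(H_d(L^2)+L\big).$$
*The lower bound on $p$ holds for arbitrary trunk functions in $L^2$ and arbitrary measurable coefficient functionals.*

If $d\ge L$, then $H_d(L^2)\ge L$, so the size bounds match as well.

*Outline of proof.* The trunk net represents the Fourier modes with $|k|^2\le CL^2$. The branch net estimates their coefficients from multilevel Picard approximations at random points, so the input is never reconstructed. For $L\le d^2$, the lower bound comes from Proposition 3.2. For larger $L$, linearization suffices. See **SM** B.4.

Far fewer sensors than trunk functions are needed.

**Theorem 3.4.** *Let $q$ be arbitrary and $r\in\mathbb N_0\cup\{\infty\}$. For $L_0\le L\le d$,*
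$$cH_d(L)\le\ln m(\varepsilon,\mathcal X^r_d)\le CH_d(L).$$
*One DeepONet attains this upper bound and has at most $e^{CH_d(L^2)}$ trunk functions. The lower bound holds for every method whose output is a measurable function of $m$ fixed linear functionals of $v$.*

*Outline of proof.* Two solutions that nearly agree in the modes $|k|^2\le CL$ nearly agree altogether. The remaining modes are therefore approximately a nonlinear function of these. The lower bound combines a packing built from Boolean functions with Fano's inequality. See **SM** B.5.

### 3.3 Estimates for physics-informed operator learning

A physics-informed DeepONet must also reproduce the initial condition, which has not yet been smoothed. We therefore consider analytic data.

**Theorem 3.5.** *Let $q\ge2$. For $L_0\le L\le d$,*
$$cH_d(L^2)\le\ln p^{\rm PI}(\varepsilon,\mathcal A_d)\le\ln\operatorname{size}^{\rm PI}(\varepsilon,\mathcal A_d)\le CH_d(L^2).$$
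*The lower bound already holds for the measure $\mu_d$ of (3.1).*

The proof is in **SM** B.6. Each input (3.1) is given by a formula with $d+1$ cosines. Assuming that the individual inputs have small networks, as in [1, Setting 4.3], therefore does not remove the obstruction.

## 4 Applications

### 4.1 The Allen–Cahn equation

**Corollary 4.1.** *For $L\ge L_0$, $d\ge L^3$ and fixed $r\in\mathbb N_0$, the following holds.*

| Quantity | Nonlinearity | Order |
|---|---|---|
| Sensors on $\mathcal X_d^r$ | $F=0$ or $F=u-u^3$ | $d^{\Theta(L)}$ |
| Trunk functions on $\mathcal X_d^r$ | $F=0$ | $d^{\Theta(L)}$ |
| Trunk functions and size on $\mathcal X_d^r$ | $F=u-u^3$ | $d^{\Theta(L^2)}$ |
| Physics-informed size on $\mathcal A_d$ | $F=u-u^3$ | $d^{\Theta(L^2)}$ |

*Proof.* In this range $H_d(L)\asymp L\ln d$ and $H_d(L^2)\asymp L^2\ln d$, so only the second row needs an argument. The heat flow damps the modes $|k|^2>K$ by at least $e^{-KT}$. Hence $K=\lceil CL\rceil$ suffices in Step 1 of **SM** B.4. Conversely, take $v=\cos(k\cdot x+\vartheta)$, with $\vartheta$ uniform and $k$ uniform among the 0–1 vectors with $\lfloor cL\rfloor$ ones. Lemma B.5 gives $p\ge\frac12\binom d{\lfloor cL\rfloor}$. ∎

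For example, accuracy $1/d$ for Allen–Cahn requires and admits size $\exp(\Theta(\ln^3d))$. By Theorem 3.3, the size reaches $e^{\Theta(d)}$ at accuracy $e^{-\sqrt d}$. The same statements hold for Fisher's equation after an affine change of $u$.

### 4.2 Dimension-independent rates

**Corollary 4.2.** *Fix $s>0$ and suppose that $m(\varepsilon,\mathcal X_d^\infty)\le C_d\,\varepsilon^{-s}$ for all $d$ and all $\varepsilon\in(0,1)$. Then there is $\alpha>0$ such that $C_d\ge e^{\alpha d}$ for all large $d$.*

*Proof.* With $c$ from Theorem 3.4, choose $\alpha\in(0,1]$ such that $c\ln(e/\alpha)\ge s+1$, and take $L=\alpha d$. ∎

Thus, on the unit ball of $C^r$, a rate like the one obtained in [1] for $r\sim d$ must carry an exponential constant, whatever the construction.

## 5 Related work and discussion

The closest result is [1, Theorem 4.5], also presented in the survey [2]. Other operator approximation bounds for semilinear parabolic equations appear in [9, 12] and in recent work of Schaeffer [13], which includes lower bounds. These works study the rate in $\varepsilon$ at fixed $d$. The bounds in [6, 8] are polynomial in $d$ but concern individual solutions. We know of no earlier DeepONet bound for these nonlinear operators on $C^r$ balls that is subexponential in $d$, nor of a matching lower bound.

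Lower bounds on the trunk dimension through covariance spectra are due to Lanthaler, Mishra and Karniadakis [9]. They were combined with translation invariance for discontinuous solutions in [9, 10], and Lemma B.5 is that argument. The lower bounds of [11] concern worst cases in classes of operators rather than a given PDE.

Kühn, Mayer and Ullrich [14] estimate the widths of entire Gevrey balls with explicit dependence on $d$. Their results cover the lattice counting behind our upper bounds and the linear heat flow. They give no lower bound for the much thinner set of nonlinear solutions. In the terminology of [15], the trunk dimension is quasi-polynomially tractable for the heat equation, and Theorem 3.3 shows that it is not for $q\ge2$. The expression $d^{\ln^2(1/\varepsilon)}$ also occurs in learning a sigmoid under a Gaussian distribution [16, 17], where it comes from the Hermite coefficients of one explicit function.

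Several of our tools are classical. These are analytic smoothing in fixed dimension [18], branching representations [19], and the Dirichlet quotient and squeezing property [20]. The iteration in Lemma B.3 is in the spirit of universal bounds of Keller–Osserman type. The new ingredients are Lemmas B.2–B.4 and their uniformity in $d$.

The results have limitations. The constants in the exponents are not matched, and the trunk lower bound is proved for each finite $r$, not for $\mathcal X_d^\infty$. We do not bound the weights or analyze training. We also do not bound the branch size of the sensor-optimal DeepONet. Finally, the sensor bound requires sensors that do not depend on the query point; multilevel Picard approximations escape it by moving them.

# Supplementary material

## A Notation and preliminaries

### A.1 Fourier series and analytic norms

For $\Lambda\subset\mathbb Z^d$, let $\Pi_\Lambda$ be the projection onto the frequencies in $\Lambda$. For $\Lambda=\{|k|^2\le K\}$ we write $\Pi_K$ and $\mathcal N_K=|\Lambda|$. Since $|k|_1\le|k|^2$, every integer $K\ge1$ satisfies
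$$\max\{d,\sqrt K\}\le\mathcal N_K\le2^{\min\{K,d\}}\binom{K+d}d\le e^{3H_d(K)}.\tag{A.1}$$
The real orthonormal Fourier basis is $(e_k)$, and $P_t=e^{t\Delta}$.

The Leibniz rule gives $|\nabla^j(fg)|\le\sum_i\binom ji|\nabla^if||\nabla^{j-i}g|$. Hence $[fg]_\rho\le[f]_\rho[g]_\rho$. Translations and $P_t$ do not increase $[\cdot]_\rho$. Since $\|\nabla^jf\|^2=\sum_k|k|^{2j}|\hat f(k)|^2$, Minkowski's inequality gives
$$\sum_ke^{2\rho|k|}|\hat f(k)|^2\le[f]_\rho^2,\qquad\|f-\Pi_Kf\|\le e^{-\rho\sqrt K}[f]_\rho.\tag{A.2}$$

### A.2 Neural network approximation theory

We use three standard facts.

**(N1)** The identity, the product of two numbers and the exponential are limits, in $C^2$ on compact sets, of shallow tanh networks of fixed width. For the first two, see [3, Lemma 3.2 and Corollary 3.7]. For the third, let $a\to\infty$ in $\frac12e^{2a}(1+\tanh(y/2-a))$. Consequently, a circuit with $s\ge2$ inputs and gates, each gate being affine, a product, an exponential or tanh, is such a limit of networks of size $s^C$. This applies to $e_k$, which is obtained from $(\cos x_i,\sin x_i)_i$ by $|k|_1$ complex multiplications.

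**(N2)** A sum of $O(1/\delta)$ steep tanh steps approximates $\tilde F$ within $\delta$ uniformly on $\mathbb R$.

**(N3)** Tanh networks are dense in $L^2$ of every finite Borel measure on $\mathbb R^m$ [23].

### A.3 Multilevel Picard approximations

For $Q\in\mathbb N$, set $U_0=0$ and
$$U_n(t,x)=\frac1{Q^n}\sum_{i=1}^{Q^n}v(x+\sqrt{2t}\,G)+\sum_{l=0}^{n-1}\frac t{Q^{n-l}}\sum_{i=1}^{Q^{n-l}}\big(\tilde F(U_l)-\mathbf 1_{l\ge1}\tilde F(U_{l-1})\big)\big(s,x+\sqrt{2(t-s)}\,G\big).$$
Every summand uses its own independent standard Gaussian vector $G$, uniform $s\in[0,t]$, and copies of $U_l$ and $U_{l-1}$. The error estimate of [7] (see also [1, Theorem C.10]) gives, for $v\in\mathcal X_d^0$, $t\le T$ and all $x$,
$$\big(\mathbb E|U_n(t,x)-\mathcal G_tv(x)|^2\big)^{1/2}\le Ce^{Q/2}\big((1+2\gamma T)/\sqrt Q\big)^n.\tag{A.3}$$

**Lemma A.1.** *Let $\mu$ be a probability measure on $\mathcal X_d^0$, $t\in[0,T]$, $\Psi\in\{\mathrm{id},\tilde F\}$, $K\in\mathbb N$ and $\delta\in(0,\frac12)$. There are sensors and a branch net $\beta$ of size at most $(\mathcal N_K/\delta)^C$ such that*
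$$\int\Big\|\sum_{|k|^2\le K}\beta_k(v)e_k-\Pi_K\Psi(\mathcal G_tv)\Big\|^2d\mu\le\delta^2 .$$

*Proof.* Fix $Q\ge4(1+2\gamma T)^2$. By (A.3), some $n\le C\ln(1/\delta)$ makes the root mean square error of $\Psi(U_n(t,x))$ at most $\delta/4$. With independent uniform points $y^i$ and independent copies $U_n^i$, put
$$\beta_k=\frac1N\sum_{i=1}^N\Psi(U^i_n(t,y^i))e_k(y^i).$$
The mean of $\beta_k$ is the $k$-th coefficient of $\mathbb E\Psi(U_n(t,\cdot))$, and its variance is at most $C/N$. For each $v$, the expected squared error is therefore at most $\delta^2/16+C\mathcal N_K/N$. This is at most $\delta^2/4$ for some $N\le C\mathcal N_K/\delta^2$. By Fubini's theorem, some realization has error at most $\delta/2$ in $L^2(\mu)$.

This realization is a circuit with at most $NC^n$ inputs and gates. Its inputs are values of $v$ at fixed points, and its gates are affine maps or $\tilde F$. Replace $\tilde F$ by the network of (N2) with accuracy $\delta'$. The maximal changes $E_l$ in the copies of $U_l$ satisfy
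$$E_n\le T\sum_{l<n}(2\delta'+\gamma E_l+\gamma E_{l-1}),\qquad E_0=E_{-1}=0,$$
so $E_n\le C^n\delta'$. With $\delta'=(\delta/\mathcal N_K)^C$, the vector $\beta$ changes by at most $\delta/4$. Now apply (N1). ∎

## B Additional material for Section 3

### B.1 Proof of Proposition 3.1

For a bounded tensor-valued function $f$ we have $\nabla P_tf(x)=(2t)^{-1/2}\mathbb E[f(x+\sqrt{2t}G)\otimes G]$. The coordinates of $G$ are orthonormal random variables. Bessel's inequality therefore gives $|\nabla P_tf|\le(2t)^{-1/2}\sup|f|$.

Splitting $t$ into $j$ equal parts yields $|\nabla^jP_tf|\le(j/2t)^{j/2}\sup|f|$. Thus
$$[P_tf]_{\rho+\sqrt t}=\sum_{i,j\ge0}\frac{\rho^it^{j/2}}{i!\,j!}\sup|\nabla^jP_t\nabla^if|\le\kappa[f]_\rho,\qquad\kappa=\sum_{j\ge0}\frac{(j/2)^{j/2}}{j!}<\infty .$$
Since $\sqrt t\le\sqrt s+\sqrt{t-s}$, we obtain $[P_{t-s}f]_{\sqrt t}\le\kappa[f]_{\sqrt s}$.

Let $\bar F$ be $F$ with its coefficients replaced by their absolute values. If $t_0\bar F(2\kappa)\le1$, the Picard map
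$$u\mapsto P_tv+\int_0^tP_{t-s}F(u(s))\,ds$$
preserves the bound $\sup_{t\le t_0}[u(t)]_{\sqrt t}\le2\kappa$. For small $t_0\le\min\{1,T\}$, independent of $d$, the iterates converge uniformly. The bound passes to the limit by the Arzelà–Ascoli theorem and Fatou's lemma. Restarting at time $t-t_0$ gives $[\mathcal G_tv]_{\sqrt{t_0}}\le2\kappa$ for all $t\ge t_0$.

If $[v]_1\le2$ and also $t_0\bar F(4)\le2$, the same map preserves $\sup_{t\le t_0}[u(t)]_1\le4$. Both claims follow with $\rho=\sqrt{t_0}$. ∎

### B.2 Auxiliary results for Proposition 3.2

All times in this subsection lie in $[0,T+1]$. Write $F(b+w)=\sum_{j=1}^qa_jw^j$. For continuous $f:\mathbb T^d\to\mathbb C$, define $w_n=w_n[f]$ recursively by
$$(\partial_t-\Delta)w_n=g_n:=\sum_{j=1}^qa_j\sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}w_{n_1}\cdots w_{n_j},\qquad w_n(0)=\mathbf 1_{n=1}f .$$

**Lemma B.1.** *For each $n$ there is a signed measure $\nu_n$ of total variation at most $C^n$ such that, for all $d$, $f$ and $t$,*
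$$w_n[f](t,x)=\int t^\alpha e^{a_1\ell t}\;\mathbb E\prod_{l=1}^nf(x+\sqrt tB_l)\;d\nu_n .\tag{B.1}$$
*The integer $\alpha\in[0,n-1]$, the number $\ell\in[0,n]$ and the law of $(B_l)_l$ depend on the integration variable. The vectors $(B_{l,j})_{l\le n}$, $j=1,\dots,d$, are i.i.d. centered Gaussian, and each $B_{l,j}$ has variance $2$.*

*Proof.* For $n=1$, take $\alpha=0$ and $\ell=1$. For $n\ge2$, Duhamel's formula reads
$$w_n(t)=t\int_0^1e^{a_1t(1-s)}P_{t(1-s)}\sum_{j\ge2}a_j\sum_{n_1+\dots+n_j=n}\prod_iw_{n_i}(ts)\,ds .$$
Insert (B.1) for the factors, using independent Gaussian families $B^{(i)}$. The result has the form (B.1) with
$$\alpha=1+\sum_i\alpha_i,\qquad\ell=1-s+s\sum_i\ell_i,\qquad B_l=\sqrt{2(1-s)}\,G+\sqrt s\,B_l^{(i)} .$$
The measure is the disjoint sum of the measures $a_js^{\alpha-1}ds\prod_id\nu_{n_i}$.

The total variations are thus dominated by the coefficients of the power series $X(\zeta)$ solving $X=\zeta+\sum_{j\ge2}|a_j|X^j$ with $X(0)=0$. This series converges near $0$ by the implicit function theorem. ∎

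It follows that
$$[w_n[f](t)]_\rho\le C^n[f]_\rho^n\qquad(\rho\ge0).\tag{B.2}$$
For small $|z|\|f\|_\infty$, the series $b+\sum_nz^nw_n[f]$ converges absolutely and satisfies Duhamel's formula. It is therefore the solution with initial value $b+zf$.

Put $Z=d^{-1/2}\sum_j\cos x_j$, $\phi=e^{iZ}$ and $f_\vartheta=\cos(\vartheta+Z)-b$. For $j\ge1$ we have $|\nabla^jZ|\le1$. By Faà di Bruno's formula, $|\nabla^j\phi|$ is at most the $j$-th Bell number, so $[\phi]_\rho\le\exp(e^\rho-1)$. Choose $C_0$ with $[w_n[f_\vartheta](t)]_1\le C_0^n$, and set
$$\eta=1/(64\,C_0\,r!).$$
For $v$ as in (3.1) and $s\in[0,1]$, this gives $[\mathcal G_sv-b]_1\le1/r!$. Hence
$$\mathcal G_sv\in\mathcal X_d^r\cap\mathcal A_d.\tag{B.3}$$

From now on, $w_n=w_n[\phi]$ and $\omega_n=\max_{t\in I}\|w_n(t)\|$. For $f=\phi$, the product in (B.1) is $e^{iY}$ with
$$Y=d^{-1/2}\sum_{j=1}^d\sum_{l=1}^n\cos(x_j+\sqrt tB_{l,j}).$$

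The next lemma says that differentiating $w_n$ costs only a polynomial factor, up to a negligible remainder.

**Lemma B.2.** *For $t\in I$ and integers $N\ge n$, we have $\|g_n(t)\|\le CN^6\omega_n+C^ne^{-N}$.*

*Proof.* Split the frequencies at $|k|=N$. Then (A.2) and (B.2) with $\rho=3$ give $\|\Delta w_n\|\le N^2\omega_n+C^ne^{-N}$. It remains to bound $\partial_tw_n$. Put $\sigma=\sqrt t$ and $\psi(\sigma)=w_n(\sigma^2)$.

Regard $x$ as a uniform random point. For $1\le j\le N$,
$$\partial_\sigma^jY=\sum_{l=1}^nd^{-1/2}\sum_{a=1}^dB_{l,a}^j\cos^{(j)}(x_a+\sigma B_{l,a}).$$
For fixed $l$, the inner summands are independent. They are symmetric, as one sees by shifting $x_a$ by $\pi$. Their $L^{2N}$-norms are at most $(4jN)^{j/2}\le(2N)^j$. Khintchine's inequality gives
$$\|\partial^j_\sigma Y\|_{L^{2N}}\le n\sqrt{2N}(2N)^j\le n(2N)^{2j}.$$
Faà di Bruno's formula for $\partial_\sigma^je^{iY}$ has at most $N^j$ terms, each with at most $j$ derivative factors. By Hölder's inequality,
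$$\|\partial_\sigma^je^{iY}\|_{L^2}\le N^jn^j(2N)^{2j}\le(4N^4)^j.$$
By Cauchy's estimate, the $j$-th derivative of $\sigma^{2\alpha}e^{a_1\ell\sigma^2}$ is at most $C^nj!\le C^nN^j$. The Leibniz rule in (B.1) now gives $\|\psi^{(N)}\|\le C^n(5N^4)^N$.

Take any subinterval of $[\sqrt{t_1},\sqrt{t_2}]$ of length $h=cN^{-4}$. Let $P$ be the Taylor polynomial of $\psi$ of degree $N-1$ at one of its points. On this subinterval,
$$\|\psi-P\|\le C^n(5c)^N,\qquad\|\psi'-P'\|\le h^{-1}C^n(5c)^N.$$
Markov's inequality $\sup\|P'\|\le2N^2h^{-1}\sup\|P\|$ holds for Hilbert-valued polynomials by duality. Therefore
$$\|\psi'\|\le2c^{-1}N^6\omega_n+3c^{-1}N^6C^n(5c)^N.$$
Choose $5c\le e^{-7}$ and use $\partial_t=(2\sigma)^{-1}\partial_\sigma$. ∎

**Lemma B.3.** *Let $q\ge2$. There is $\delta\in(0,1)$ such that $\max_{M<n\le qM}\omega_n\ge\delta^M$ for all $d,M\in\mathbb N$.*

*Proof.* Denote the maximum by $\omega_*$, and let $R$ be a large constant to be fixed. Lemma B.2 with $N=n\lceil\ln(2CR)\rceil$ gives
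$$\|g_n(t)\|\le C(n\ln R)^6\omega_n+(2R)^{-n}\qquad(t\in I).$$

Let $W=\sum_{n\le M}z^nw_n$ with $z\in\mathbb C$. Then $F(b+W)$ is a polynomial in $z$ of degree at most $qM$ without constant term. For $n\le M$, its $n$-th coefficient is $g_n$. For $M<n\le qM$, it is $g_n$ with all products containing an index $n_i>M$ removed. Estimate that factor in $L^2$ and the others by (B.2) with $\rho=0$. The removed part then has norm at most $C^n\omega_*$. So, for $|z|=s\le R$ and $t\in I$,
$$\|F(b+W)\|\le C(\ln R)^6\sum_{n\le M}n^6s^n\omega_n+1+(CR^2)^{qM}\omega_* .$$
Set $\delta=(CR^2)^{-q}$ and suppose that $\omega_*<\delta^M$. The last term is then at most $1$.

Put $\mathcal M(s)=\max\{1,\max_{n\le M}s^n\omega_n\}$. Cauchy's formula in $z$ gives $s^n\omega_n\le\sup_{t\in I,|z|=s}\|W\|$ for $n\le M$. Since the measure is normalized and $F$ has degree $q$,
$$\|W\|^q\le\big\||W|^q\big\|\le C\big(1+\|F(b+W)\|\big).$$
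As $q\ge2$, it follows for $s<s'\le R$ that
$$\mathcal M(s)^2\le C(\ln R)^6(1-s/s')^{-7}\mathcal M(s').$$

The bounded sequence $X_i=\mathcal M(R(1-2^{-i-1}))$ therefore satisfies $X_i^2\le A2^{7i}X_{i+1}$ with $A=C(\ln R)^6$. Iterating,
$$X_0\le\prod_{i\ge0}(A2^{7i})^{2^{-i-1}}=2^7A.$$

On the other hand, $\operatorname{Re}\int\phi\ge1-\frac12\int Z^2=\frac34$. Hence $\omega_1\ge c$ and $X_0\ge cR/2$. We conclude that $R\le C(\ln R)^6$, with $C$ independent of $d$, $M$ and $R$. A sufficiently large $R$ gives a contradiction. ∎

**Lemma B.4.** *There is $c_1>0$ such that, for all $n$, all $t\le T+1$ and all $\Lambda\subset\mathbb Z^d$ with $|\Lambda|\le e^{c_1H_d(n^2)}$,*
$$\|\Pi_\Lambda w_n(t)\|\le C^ne^{-c_1\min\{n^2,d\}}.$$

*Proof.* Fix the integration variable in (B.1), and put $\lambda=n/\sqrt d$. Write
$$R_je^{i\Theta_j}=d^{-1/2}\sum_{l=1}^ne^{i\sqrt tB_{l,j}},\qquad\text{so that}\qquad Y=\sum_jR_j\cos(x_j+\Theta_j).$$
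The $R_j\ge0$ are i.i.d., with $R_j\le\lambda$ and $\mathbb ER_j\ge\mathbb E[R_j\cos\Theta_j]=\lambda e^{-t}$. With $c_0=\frac12e^{-T-1}$, it follows that
$$\mathbb P(c_0\lambda\le R_1\le\lambda)\ge c_0.$$

In terms of Bessel functions, $e^{iR\cos x}=\sum_ki^kJ_k(R)e^{ikx}$. Hence
$$\|\Pi_\Lambda\mathbb Ee^{iY}\|^2\le\mathbb E\|\Pi_\Lambda e^{iY}\|^2=\sum_{k\in\Lambda}\prod_{j=1}^d\mathsf p(k_j),\qquad\mathsf p(k)=\mathbb EJ_k(R_1)^2 .\tag{B.4}$$

Let $\theta=1/(1+|\ln\lambda^2|)$, so that $\theta H_d(n^2)=\min\{n^2,d\}$. Parseval's identity gives $\sum_kJ_k(R)^2=1$ and $\sum_kk^2J_k(R)^2=R^2/2$. Moreover $J_{-k}^2=J_k^2$, and $|J_k(R)|\le R^{-1/3}$ by [21]. For $R\in[c_0\lambda,\lambda]$ and $k\ne0$, these facts yield
$$J_k(R)^2\le\min\{\tfrac12,\lambda^2,(c_0\lambda)^{-2/3}\}\le e^{-c/\theta}.$$
We also have $1-J_0(R)^2\ge c\min\{1,R^2\}$. Indeed, $J_0(R)=1-R^2/4+O(R^4)$ near zero, $|J_0|<1$ on $(0,\infty)$, and $J_0$ vanishes at infinity. So, for $R\in[c_0\lambda,\lambda]$,
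$$1-\sum_k|J_k(R)|^{2+2\theta}\ge\sum_{k\neq0}J_k(R)^2\big(1-|J_k(R)|^{2\theta}\big)\ge c\min\{1,\lambda^2\}.$$
The left side is nonnegative for every $R$. By Jensen's inequality, there is thus $c_1>0$ with
$$\sum_k\mathsf p(k)^{1+\theta}\le1-5c_1\min\{1,\lambda^2\}.$$

By Hölder's inequality, the $(1+\theta)$-th power of the sum in (B.4) is at most
$$|\Lambda|^\theta\Big(\sum_k\mathsf p(k)^{1+\theta}\Big)^d\le e^{-4c_1\min\{n^2,d\}}.$$
Since $\theta\le1$, we get $\|\Pi_\Lambda\mathbb Ee^{iY}\|\le e^{-c_1\min\{n^2,d\}}$. Integration against $|\nu_n|$ finishes the proof. ∎

**Lemma B.5** (cf. [9, 10]). *Let $u$ be a square-integrable random element of $L^2(\mathbb T^d)$ with translation-invariant law, and let $\dim V\le p$. Then there is $\Lambda$ with $|\Lambda|\le p$ and $\mathbb E\operatorname{dist}(u,V)^2\ge\mathbb E\|u-\Pi_\Lambda u\|^2$.*

*Proof.* Translation invariance gives $\mathbb E[\hat u(k)\overline{\hat u(k')}]=0$ for $k\ne k'$. The projection $\pi$ onto the complexification of $V$ therefore satisfies
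$$\mathbb E\|\pi u\|^2=\sum_k\mathbb E|\hat u(k)|^2\,\|\pi e^{ik\cdot x}\|^2.$$
The weights $\|\pi e^{ik\cdot x}\|^2$ lie in $[0,1]$ and sum to at most $p$. Let $\Lambda$ index the $p$ largest values of $\mathbb E|\hat u(k)|^2$. ∎

### B.3 Proof of Proposition 3.2

**Step 1: a large coefficient.** By Lemma B.3, there is $n\in(M,qM]$ with $\omega_n\ge\delta^M$. By (A.2) and (B.2), $\|\partial_tw_n\|\le\|\Delta w_n\|+\|g_n\|\le C^n$. Hence $\|w_n(t)\|\ge\delta^M/2$ on an interval $I'\subset I$ of length at least $e^{-CM}$.

Fix $t\in I'$ and $\Lambda$ with $|\Lambda|\le e^{c_1H_d(M^2)}$. Write $\Pi^\perp=\mathrm{Id}-\Pi_\Lambda$. If $M$ and $d/M$ exceed a sufficiently large constant, then $C^{qM}e^{-c_1\min\{M^2,d\}}\le\delta^M/4$. Lemma B.4 now gives $\|\Pi^\perp w_n(t)\|\ge\delta^M/4$.

**Step 2: real data.** We have $f_\vartheta=\frac12e^{i\vartheta}\phi+\frac12e^{-i\vartheta}\bar\phi-b$. By (B.1), the coefficient of $e^{in\vartheta}$ in $w_n[f_\vartheta]$ is $2^{-n}w_n$. For $\zeta\in[0,1]$, consider
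$$h(\zeta)=\Pi^\perp\mathcal G_t(b+\eta\zeta f_\vartheta)=\sum_{j\ge0}\zeta^jh_j$$
as an element of $L^2(d\vartheta\,dx)$, with normalized measures. Then $\|h_n\|\ge(\eta/2)^n\delta^M/4\ge e^{-CM}$, and $\|h_j\|\le64^{-j}$ for $j\ge1$.

**Step 3: from a coefficient to the mean square.** The shifted Legendre polynomial of degree $j$ has squared $L^2(0,1)$-norm $1/(2j+1)$. Its coefficients have absolute values $\binom ji\binom{j+i}i\le8^j$. Expanding in this basis, every coefficient of a Hilbert-valued polynomial $P$ of degree at most $N$ has norm at most
$$(N+1)8^N\|P\|_{L^2(0,1)}\le16^N\|P\|_{L^2(0,1)}.$$
Apply this to $P=\sum_{j\le N}\zeta^jh_j$ with $N\ge n$. We obtain
$$e^{-CM}\le\|h_n\|\le16^N\|h\|_{L^2(0,1)}+4^{-N}.$$
Taking $N$ to be a large fixed multiple of $M$ gives $\|h\|^2_{L^2(0,1)}\ge e^{-CM}$, with a new constant.

Since $\mathcal G_t$ and $\Pi^\perp$ commute with translations, $\|h\|^2_{L^2(0,1)}=\int\|\Pi^\perp\mathcal G_tv\|^2d\mu_d$. The bound holds for every admissible $\Lambda$, so Lemma B.5 completes the proof. ∎

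### B.4 Proof of Theorem 3.3

**Step 1: construction and size estimate.** By Proposition 3.1 and (A.2), $K=\lceil CL^2\rceil$ gives $\|\mathcal Gv-\Pi_K\mathcal Gv\|\le\varepsilon/4$ on $\mathcal X_d^0$. Take the branch net of Lemma A.1 with $t=T$, $\Psi=\mathrm{id}$ and $\delta=\varepsilon/4$. Its outputs are bounded. By (N1), a trunk net of size $\mathcal N_K^C$ approximates $(e_k)_{|k|^2\le K}$ closely enough to keep the total error below $\varepsilon$.

This DeepONet has $p=\mathcal N_K$ and size at most $(\mathcal N_K/\varepsilon)^C$. Both upper bounds follow from (A.1).

**Step 2: lower bound for $L\le d^2$.** Let $\mu$ be the law of $\mathcal G_sv$, where $v\sim\mu_d$ and $s$ is independent and uniform on $[0,1]$. By (B.3), $\mu$ is a measure on $\mathcal X_d^r$.

Apply Proposition 3.2 with $I=[T,T+1]$ and $M=\lfloor c_2\min\{L,d\}\rfloor$. This $M$ is admissible if $c_2$ is small and $L_0$ is large, because $d\ge\sqrt{L_0}$. A trunk space $V$ of dimension at most $e^{cH_d(M^2)}$ incurs a squared error of at least
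$$\int_T^{T+1}\!\!\int\operatorname{dist}(\mathcal G_tv,V)^2d\mu_d\,dt\ge e^{-2CM}.$$
For small $c_2$, this exceeds $\varepsilon^2$. Hence $\ln p\ge cH_d(\min\{L,d\}^2)$. This is the claim if $L\le d$. If $d\le L\le d^2$, use $H_d(L^2)\le H_d(d^4)\le3H_d(d^2)$.

**Step 3: lower bound for $L>d^2$.** Let $N=\lfloor L^{1/5}\rfloor$ and $z=\varepsilon^{1/3}$. Take
$$v=(1-z)b+z\cos(k\cdot x+\vartheta),$$
with $k\in\{1,\dots,N\}^d$ and $\vartheta\in\mathbb T$ independent and uniform. This law is translation invariant. For $L\ge L_0$ it is supported in $\mathcal X_d^r$, since $zN^r\le1$.

As $|k|^2\le L^{9/10}$, the expansion following (B.2) gives
$$|\widehat{\mathcal Gv}(k)|\ge\tfrac z2e^{(a_1-|k|^2)T}-Cz^2\ge2\varepsilon .$$
If $p\le N^d/2$, Lemma B.5 gives a squared error of at least $2\varepsilon^2$. Hence $\ln p\ge cd\ln L\ge c'H_d(L^2)$.

Finally, the size of a DeepONet is at least $p$. ∎

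### B.5 Proof of Theorem 3.4

We first record the classical Dirichlet quotient argument [20], whose constants do not depend on $d$.

**Lemma B.6.** *Let $v,v'\in\mathcal X_d^0$ and $w(t)=\mathcal G_tv-\mathcal G_tv'$.*

*(a) For all $K>0$, we have $\|w(T)\|^2\le2\|\Pi_Kw(T)\|^2+Ce^{-KT}$.*

*(b) If $v\ne v'$ are smooth, then $\|w(T)\|\ge c\exp\big(-T\|\nabla w(0)\|^2/\|w(0)\|^2\big)\|w(0)\|$.*

*Proof.* We have $\partial_tw=\Delta w+aw$ for a function $a$ with $|a|\le\gamma$. As long as $w\ne0$, set $f=w/\|w\|$, $D=\|\nabla f\|^2$ and $g=-\Delta f-Df$. Direct differentiation gives
$$|(\ln\|w\|)'+D|\le\gamma,\qquad D'=-2\|g\|^2+2\langle g,af\rangle\le\gamma^2/2 .$$
Integrating forward proves (b), and shows in particular that $w$ does not vanish in that case.

For (a), we may assume $w(T)\ne0$. Then $w\neq0$ on $[0,T]$ by uniqueness. If $D(T)\le K/2$, then $\|w(T)-\Pi_Kw(T)\|^2\le\frac12\|w(T)\|^2$, which gives the claim. Otherwise $D\ge K/2-\gamma^2T/2$ on $(0,T]$, and so $\|w(T)\|\le Ce^{-KT/2}$. ∎

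**Step 1: upper bound.** Apply Lemma A.1 with $t=T$, $\Psi=\mathrm{id}$, $\delta=\varepsilon/8$ and $K=\lceil CL\rceil$. Since $H_d(L)\ge L$, it uses at most $e^{CH_d(L)}$ sensors. Let $\mathbf s$ be the vector of sensor values.

Let $v,v'\sim\mu$ be conditionally i.i.d. given $\mathbf s$. Their branch outputs coincide, so $\mathbb E\|\Pi_K(\mathcal Gv-\mathcal Gv')\|^2\le4\delta^2$. By Lemma B.6(a),
$$2\,\mathbb E\big\|\mathcal Gv-\mathbb E[\mathcal Gv\mid\mathbf s]\big\|^2=\mathbb E\|\mathcal Gv-\mathcal Gv'\|^2\le8\delta^2+Ce^{-KT}\le\varepsilon^2/4 .$$
Project the conditional expectation onto the modes used in Step 1 of **SM** B.4. The error is then at most $3\varepsilon/4$. The coefficients are bounded measurable functions of $\mathbf s$, so (N3) and (N1) provide the required DeepONet.

**Step 2: a packing.** Let $K=\lfloor c_3L\rfloor$ with $c_3\le1/300$ small, and let $N=\binom dK$. For $\sigma\in\{\pm1\}^N$, define on the cube $\{\pm1\}^d$
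$$g_\sigma(y)=N^{-1/2}\sum_{|S|=K}\sigma_S\prod_{j\in S}y_j,\qquad f_\sigma=\operatorname{sign}g_\sigma .$$
Bonami's lemma [22] states that $\|g\|_4\le3^{K/2}\|g\|_2$ for polynomials of degree $K$ on the cube. With Hölder's inequality, it gives $\langle f_\sigma,g_\sigma\rangle=\|g_\sigma\|_1\ge3^{-K}$. For a fixed $f$ with $|f|\le1$ and uniform $\sigma$, Hoeffding's inequality gives
$$\mathbb P\big(\langle f,g_\sigma\rangle\ge3^{-K}/2\big)\le\exp(-N9^{-K}/8).$$

Let $\mathcal V\subset\{f_\sigma\}$ be a maximal family whose degree-$K$ parts have mutual $L^2$-distances at least $3^{-K}/2$. By maximality, every $\sigma$ satisfies $\langle f,g_\sigma\rangle\ge3^{-K}/2$ for some $f\in\mathcal V$. A union bound and $d/K\ge300$ give
$$8\ln|\mathcal V|\ge N9^{-K}\ge\Big(\frac d{9K}\Big)^K\ge e^{H_d(K)/2}.\tag{B.5}$$

Put $\chi_S=\prod_{j\in S}\cos x_j$. For $f\in\mathcal V$, let
$$v_f=\tfrac12\sum_S\hat f(S)\chi_S=\tfrac12\,\mathbb E_y\Big[f(y)\prod_j(1+y_j\cos x_j)\Big].$$
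Each factor, and each of its derivatives, has mean absolute value at most $1$ with respect to $y_j$. Hence $v_f$ and all its partial derivatives are bounded by $\frac12$.

For distinct $f,f'\in\mathcal V$, write $w=v_f-v_{f'}=\sum_S\alpha_S\chi_S$, where $\sum_S\alpha_S^2\le1$. Since $\|\chi_S\|^2=2^{-|S|}$,
$$\|w\|^2\ge18^{-K}/16,\qquad\|\nabla w\|^2\le10K\|w\|^2+\max_{j>10K}j2^{-j}\le26K\|w\|^2 .$$
By Lemma B.6(b), $\|\mathcal Gv_f-\mathcal Gv_{f'}\|>6\varepsilon$ if $c_3$ is small and $L_0$ is large.

**Step 3: lower bound.** We add a small perturbation, which limits the information carried by exact real measurements. Let $f$ be uniform on $\mathcal V$, let $\xi_S$, $S\subset\{1,\dots,d\}$, be independent standard Gaussians, and put
$$v=v_f+\lambda\sum_S\xi_S\chi_S,\qquad\lambda=2^{-d-3}e^{-\gamma T}\varepsilon .$$
The event $\sum_S|\xi_S|\le2^{d+2}$ has probability at least $3/4$. On it, $v\in\mathcal X_d^\infty$ and $\|\mathcal Gv-\mathcal Gv_f\|\le\varepsilon$. Let $\mu$ be the law of $v$ conditioned on this event.

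Suppose a method has error at most $\varepsilon$ under $\mu$. By Chebyshev's inequality, its output lies within $3\varepsilon$ of $\mathcal Gv_f$ with unconditional probability at least $9/16$. In that case the output identifies $f$.

The $m$ measurements are a function of an orthogonal projection, of rank at most $m$, of the coefficient vector $\hat f/2+\lambda\xi$. Since $|\hat f|\le1$, the Gaussian channel bound shows that their mutual information with $f$ is at most $\frac m2\ln(1+\lambda^{-2})\le Cmd$. Fano's inequality now gives
$$\tfrac12\ln|\mathcal V|\le Cmd+\ln2.$$
By (B.5), $m+1\ge ce^{H_d(K)/2}/d$. For large $L_0$ we have $K\ge8$, so $H_d(K)\ge8\ln(ed/8)$, and $d$ is large. Therefore $\ln m\ge H_d(K)/4\ge cH_d(L)$. ∎

### B.6 Proof of Theorem 3.5

**Step 1: construction.** Let $\delta=c\varepsilon$, $K=\lceil CL^2\rceil$, $N=\lceil\delta^{-2}\rceil$ and $t_i=iT/N$. For $0\le i\le N$, let
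$$\chi_i(t)=\binom Ni(t/T)^i(1-t/T)^{N-i}.$$
Write $u(t)=\mathcal G_tv$. Lemma A.1 supplies branch nets $\beta^*$ for $\Pi_Kv$ and $\beta^i$ for $\Pi_KF(u(t_i))$, each with error at most $\delta$. Define
$$\tilde u(t)=\sum_{|k|^2\le K}\Big(\beta^*_k\,e^{-|k|^2t}+\sum_{i=0}^N\beta_k^i\int_0^te^{-|k|^2(t-s)}\chi_i(s)\,ds\Big)e_k .$$
Then $(\partial_t-\Delta)\tilde u=\tilde g$, where $\tilde g=\sum_{i,k}\chi_i\beta_k^ie_k$.

**Step 2: error estimate.** By Proposition 3.1, $[u(t)]_\rho$ and $[F(u(t))]_\rho$ are bounded uniformly for $v\in\mathcal A_d$ and $t\ge0$. By (A.2), applying $\Pi_K$ changes $v$ and $F(u(t))$ by at most $\delta$.

The same bounds give $\|\partial_tu\|\le\|\Delta u\|+C\le C$. Thus $t\mapsto F(u(t))$ is Lipschitz in $L^2$, and its Bernstein approximation $\sum_i\chi_iF(u(t_i))$ has error at most $CN^{-1/2}\le C\delta$.

Consequently, $\tilde g(t)-F(u(t))$ and $\tilde u(0)-v$ have norm at most $C\delta$ in $L^2(\mu\otimes dx)$. By Duhamel's formula, so has $\tilde u(t)-u(t)$. The residual equals
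$$\tilde g-\tilde F(\tilde u)=\big(\tilde g-F(u)\big)+\big(\tilde F(u)-\tilde F(\tilde u)\big).$$
The loss of $\tilde u$ is therefore at most $C\delta\le\varepsilon/2$.

**Step 3: size estimate.** Each time factor in $\tilde u$ is a polynomial of degree at most $N+1$ plus a multiple of $e^{-|k|^2t}$. By (N1), a network of size $(N\mathcal N_K)^C$ approximates all $(N+2)\mathcal N_K$ trunk functions arbitrarily well in $C^2$. The branch nets are run in parallel, again by (N1). Their outputs are bounded, so the loss can be kept below $\varepsilon$. The total size is at most $(\mathcal N_K/\varepsilon)^C\le e^{CH_d(L^2)}$, because $L\le d$.

**Step 4: lower bound.** Take $r=0$ in the definition of $\eta$. By (B.3), $\mu_d$ is a measure on $\mathcal A_d$. Suppose a DeepONet has loss at most $\varepsilon$ under $\mu_d$. Since $\tilde F$ is Lipschitz, the energy estimate and Grönwall's lemma give
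$$\int\|\mathcal G_\theta v(t)-\mathcal G_tv\|^2d\mu_d\le C\varepsilon^2\qquad(0\le t\le T).$$
Apply Proposition 3.2 with $I=[T/2,T]$ and $M=\lfloor c_2L\rfloor$, at a time $t\in I'$, to $V=\operatorname{span}\{\tau_j(t,\cdot)\}_{j\le p}$. For small $c_2$ and large $L_0$, its lower bound exceeds $C\varepsilon^2$. Hence $\ln p\ge cH_d(M^2)\ge c'H_d(L^2)$. ∎
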